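\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Hzero}{\mathcal{H}_0}
\newcommand{\tN}{\widetilde N}
\newcommand{\tP}{\widetilde P}
\newcommand{\tm}{\widetilde m}
\newcommand{\hM}{\widehat M}

\title{Finite-Sample FDR Control for Budgeted BONuS-GA\\ by a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

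\begin{document}
\maketitle

\begin{abstract}
In multiple testing over a network, budgeted BONuS-GA (Pournaderi, 2026) has
each site mix synthetic uniform p-values with its own and spend a
data-dependent share of the level $\alpha$. Its false discovery rate (FDR) is
at most $\alpha$ at every sample size. The known proof conditions on the
pooled samples, stops a backward supermartingale, and evaluates a
hypergeometric sum. We prove the full theorem without any of these steps. The
proof swaps one falsely rejected p-value with one large synthetic p-value from
the same site, and counts the pairs that can be swapped. The two ``$+1$''
offsets of the acceptance rule are the two swapped points, and after the swap
the ratio to be bounded is at most one in every realization.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

\subsection{The problem: a random region, a random scale, and a random share}

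When several sites test their own hypotheses and report to a center, the error
rate of interest is the FDR \citep{BH1995} of all their discoveries together.
The greedy aggregation of \citet{PX2023} controls it asymptotically, using only
counts of p-values in short intervals. \citet{P2026} made the guarantee hold at
finite samples with \emph{budgeted BONuS-GA}. Each site counts how many of its
synthetic null p-values fall in its rejection region, rescales this count by
the ratio of real to synthetic p-values near $1$, and compares the result with
its share of $\alpha$ times the total number of rejections. The main theorem of
that paper, its Theorem~4, is that $\FDR\le\alpha$.

The difficulty is that the region, the scale factor and the share are all
computed from the same data. Moreover, the region at one site depends on the
counts at every other site.

\subsection{Contributions}

The original proof \citep[App.~A.4]{P2026} meets each of these dependences
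with a separate tool. We show that \emph{one transposition of two p-values
handles all of them} (Table~\ref{tab:proofs}). The result,
Theorem~\ref{thm:main}, has the same assumptions and the same conclusion as the
original. Its proof, in Appendix~\ref{app:proof}, has no lemmas and cites no
result. The only distributional fact it needs is that interchanging two
i.i.d.\ coordinates, independent of the others, leaves the law of a random
vector unchanged.

\begin{table}[ht]
\centering\small
\caption{How the two proofs treat each source of dependence.}
\label{tab:proofs}
\begin{tabular}{@{}p{0.17\textwidth}p{0.44\textwidth}p{0.32\textwidth}@{}}
\toprule
Source & \citet{P2026} & The swap \\
\midrule
Shares & Conditional law of the labels given the pooled samples (an urn)
& Leaves the shares unchanged \\[2pt]
Region & Backward filtration, supermartingale with a boundary case, optional
stopping & Shifts four counts by one \\[2pt]
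Scale factor & Further conditioning, a hypergeometric sum, Vandermonde's
identity & Makes it cancel \\[2pt]
Other sites & Joint filtration, independence of the urns
& Leaves their counts unchanged \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is borrowed and what is new.}
The procedure, the theorem and the site-by-site bound that opens the proof are
due to \citet{P2026}. The plan of replacing optional stopping by a symmetry and
a modified threshold, so that a sum normalizes itself, comes from the
leave-one-out analysis of knockoffs by \citet{BCS2020}. Trading one ball
between two cells is the classical Bernoulli--Laplace move; for a fixed region
it corresponds to the shift of the summation index in
\citet[Lemma~20]{P2026}. What we have not found elsewhere is the expansion over
\emph{pairs}, consisting of a false discovery and a synthetic tail p-value,
together with one shifted rule that recovers the selected region whichever pair
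is swapped.

\subsection{Related work}

We know of no proof of the theorem other than the original. That proof follows
the martingale method of \citet{STS2004} and \citet{BC2015}, in the form
developed for counting knockoffs by \citet{WBC2017} and for BONuS by
\citet{Yang2021}. The Storey-BONuS theorem of the last paper is essentially the
case of one site, and it too is proved by optional stopping and a
hypergeometric inequality.

The other established method is leave-one-out \citep{FZ2006,BKY2006}. The
argument of \citet{BCS2020} is the closest to ours. There each hypothesis has
its own knockoff, so no scale factor is estimated; \citet{LZ2023} use this
method for groups with data-dependent weights. For a shared sample of nulls,
leave-one-out proofs with an estimated null proportion are given by
\citet[Thm.~3.6 and Cor.~3.7]{MLMR2024} and
\citet[Thm.~3.1 and Cor.~3.2]{GR2026}; see \citet{LR2024} and \citet{LPR2025}
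for related arguments with conformal e-values and auxiliary thresholds. The
leave-one-out proofs concern a single test sample and have two stages: they
reduce the FDR to an inverse moment of the estimated null proportion, and then
bound that moment. Taking the partner of the swap from the tail removes the
second stage.

\section{Observations, assumptions, and error criterion}

There are $N$ sites. Site $i$ observes p-values
$P^{(i)}_1,\dots,P^{(i)}_{m^{(i)}}$, of which those indexed by the unknown set
$\Hzero^{(i)}$ are null, and $m=\sum_im^{(i)}$. By the \emph{design} we mean
the site and the null status of every hypothesis. The two models are those of
\citet{P2026}.

\begin{assumption}[Fixed design]\label{ass:fixed}
The design is nonrandom and otherwise unrestricted. The null p-values are
i.i.d.\ $\mathrm{Uniform}[0,1]$ and independent of the vector of non-null
p-values, whose law is arbitrary.
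\end{assumption}

\begin{assumption}[Random-site model]\label{ass:random}
Independently of the others, each hypothesis goes to site $i$ with probability
$q^{(i)}$ and is then null with probability $r_0^{(i)}$. Its p-value is uniform
if it is null and has distribution function $F_i$ otherwise.
\end{assumption}

Given the design, the second model is a case of the first. For
$B\subseteq[0,1]$, let $N^{(i)}(B)$ count the p-values of site $i$ that lie in
$B$, and let $V^{(i)}(B)$ count the null ones among them. If each site $i$
rejects its p-values in a region $\Gamma^{(i)}$, then
\[
\FDP=\frac{\sum_iV^{(i)}(\Gamma^{(i)})}{1\vee\sum_iN^{(i)}(\Gamma^{(i)})},
\qquad \FDR=\E[\FDP].
\]
For a fixed $\lambda\in(0,1)$, the \emph{tail} is $A=(\lambda,1]$.

\section{Budgeted BONuS-GA}

\subsection{The procedure}

\begin{algo}[Budgeted BONuS-GA; \citealp{P2026}]\label{alg:main}
The parameters are $\alpha\in(0,1)$, $\varepsilon>0$ and $\lambda\in(0,1)$.
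\begin{enumerate}[leftmargin=*]
\item \textbf{Synthetic p-values.} Choose an allocation $(\tm^{(i)})_i$ that
does not depend on the data: it may be random and may use the site sizes, but
given the design it is independent of the p-values. Site $i$ generates fresh
i.i.d.\ uniforms $\tP^{(i)}_1,\dots,\tP^{(i)}_{\tm^{(i)}}$, of which
$\tN^{(i)}(B)$ lie in $B$. Its \emph{pooled sample} is the unlabelled multiset
of its $n_i=m^{(i)}+\tm^{(i)}$ real and synthetic p-values.

\item \textbf{Grid.} The candidates of a nonempty site $i$ are the intervals
$((t-1)L_i,\,tL_i]$ for $1\le t\le\lfloor\lambda/L_i\rfloor$, where
\[
L_i=\frac{\varepsilon\sum_jn_j}
{\min\bigl\{n_i,\ (1+N^{(i)}(A)+\tN^{(i)}(A))/(1-\lambda)\bigr\}} .
\]

\item \textbf{Budget shares.} Any measurable rule based on the pooled samples
assigns shares $\alpha_i\ge0$ with $\sum_i\alpha_i\le\alpha$. The rule may also
discard the candidates of some sites.

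\item \textbf{Ranking.} Sort the $M_{\max}$ remaining candidates from largest
to smallest pooled count, breaking ties by site and then by position. For
$0\le M\le M_{\max}$, let $\Gamma^{(i)}_M$ be the union of those of the first
$M$ that belong to site $i$, and put $R(M)=\sum_iN^{(i)}(\Gamma^{(i)}_M)$.

\item \textbf{Acceptance.} Let $\hM$ be the largest $M$ such that
\begin{equation}\label{eq:accept}
\bigl(N^{(j)}(A)+1\bigr)\bigl(\tN^{(j)}(\Gamma^{(j)}_M)+1\bigr)
\le\alpha_j\,\tN^{(j)}(A)\,\bigl(R(M)\vee1\bigr)
\quad\text{for all $j$ with }\Gamma^{(j)}_M\ne\emptyset .
\end{equation}

\item \textbf{Output.} Site $i$ rejects its real p-values in
$\Gamma^{(i)}_{\hM}$.
\end{enumerate}
\end{algo}

Condition~\eqref{eq:accept} is the original rule with the denominator
$\tN^{(j)}(A)$ cleared. As in the original, the inequality for site $j$ fails
when $\tN^{(j)}(A)=0$. The index $M=0$ always qualifies and rejects nothing. We
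use only two properties of the construction, both immediate from Steps~2--4:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $M_{\max}$, the regions $\Gamma^{(i)}_M$ and the shares $\alpha_i$ are
functions of the pooled samples;
\item the regions $\Gamma^{(i)}_M$ increase with $M$ and are disjoint from $A$.
\end{enumerate}

\subsection{Main result}

\begin{theorem}[FDR control; Theorem~4 of \citealp{P2026}]\label{thm:main}
Let Assumption~\ref{ass:fixed} or Assumption~\ref{ass:random} hold. Then
Algorithm~\ref{alg:main} has $\FDR\le\alpha$, whatever the values of $m\ge1$,
$\varepsilon>0$ and $\lambda\in(0,1)$, the allocation in Step~1, and the budget
rule in Step~3. Appendix~\ref{app:proof} contains the proof.
\end{theorem}

\paragraph{Why it works.}
Fix a site $i$ and drop its superscript. By \eqref{eq:accept}, its contribution
to the FDR is at most the first term of
\[
\E\left[\alpha_i\,
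\frac{V(\Gamma_{\hM})\,\tN(A)}{(N(A)+1)(\tN(\Gamma_{\hM})+1)}\right]
\;\le\;
\E\left[\alpha_i\,
\frac{V(A)\,\tN(\Gamma_{M^*})}{N(A)\,\tN(\Gamma_{M^*})}\right]
\;\le\;\E[\alpha_i].
\]
The first numerator counts pairs made of a real null in the region and a
synthetic p-value in the tail. Swapping such a pair puts one more real p-value
in the tail and one more synthetic p-value in the region, which absorbs both
offsets. The second numerator counts the pairs in their swapped position. Every
swap changes the relevant counts in the same way, so a single index $M^*$,
computed by undoing that change, recovers $\hM$ from the swapped data. The last
inequality is $V(A)\le N(A)$.

\subsection{A worked realization}

Take one site with $\alpha_1=0.2$, three candidates, and tail counts $N(A)=9$
and $\tN(A)=10$. The counts on the left of Table~\ref{tab:toy} give $\hM=2$.
Now swap a real null in the second interval with a synthetic p-value in the
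tail, so that $N(A)=10$ and $\tN(A)=9$. On the new data the algorithm would
reject nothing. The shifted rule, which here reads
\[
N(A)\,\tN(\Gamma_M)\le\alpha_1\bigl(\tN(A)+1\bigr)\bigl(R(M)+1\bigr),
\]
reproduces the old comparisons for $M\ge2$ and returns $M^*=2$. The comparison
at $M=1$ has changed, but it cannot affect the largest qualifying index.

\begin{table}[ht]
\centering\small
\caption{One swap. Counts are cumulative along the ranking.}
\label{tab:toy}
\begin{tabular}{@{}ccccccc@{}}
\toprule
& \multicolumn{3}{c}{Before the swap} & \multicolumn{3}{c}{After the swap}\\
\cmidrule(lr){2-4}\cmidrule(l){5-7}
$M$ & $R(M)$ & $\tN(\Gamma_M)$ & rule \eqref{eq:accept}
    & $R(M)$ & $\tN(\Gamma_M)$ & shifted rule\\
\midrule
1 & 12 & 1 & $20\le24$ & 12 & 1 & $10\le26$\\
2 & 16 & 2 & $30\le32$ & 15 & 3 & $30\le32$\\
3 & 18 & 4 & $50>36$   & 17 & 5 & $50>36$\\
\bottomrule
\end{tabular}
\end{table}

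\subsection{Remarks and variants}

\begin{remark}[What the proof needs]\label{rem:general}
The argument applies to points in any measurable space, with any fixed set $A$
and any regions and shares that satisfy (P1) and (P2). Uniformity and
independence can be replaced by one requirement: interchanging a real null with
a synthetic point of the same site preserves the joint law of all the points.
\end{remark}

\begin{remark}[The oracle variant]
\citet[Thm.~17]{P2026} also proves $\FDR\le\alpha$, under
Assumption~\ref{ass:random}, for a variant that uses network-wide counts in
\eqref{eq:accept} and places each synthetic point independently at site $i$
with probability proportional to $q^{(i)}r_0^{(i)}$. This follows from
Remark~\ref{rem:general}. Regard the network as one site, with share $\alpha$,
whose points are (site, p-value) pairs and whose tail is
$\{1,\dots,N\}\times A$. Given only which hypotheses are null, the real null
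points and the synthetic points are i.i.d.\ and independent of the rest.
\end{remark}

\section{Discussion}

The guarantee for budgeted BONuS-GA rests on one symmetry and on the fact that
$\hM$ is the \emph{last} qualifying index of a nested family. Two of the
questions raised by \citet{P2026} lie beyond this argument.

\paragraph{Within-site dependence.} If the real nulls are dependent while the
synthetic p-values are independent, the swap no longer preserves the law of the
data.

\paragraph{Sharing unused budget.} Passing one site's slack to another makes
the shares depend on which points are real. The swap then changes the shares,
and the bounds obtained at the different sites need not add up to $\alpha$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Condition on the design and the allocation, if they are random. Under either
assumption, the null and synthetic p-values are then i.i.d.\ and independent of
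the non-null ones. Let $X$ be the vector of all real and synthetic p-values.
Fix a site $i$ and omit the superscript $(i)$. Throughout, $k$ ranges over the
nulls of this site, $\ell$ ranges over its synthetic p-values, and $0/0=0$.

\medskip
\noindent\emph{(a) Pairs before the swap.} Put
\[
a_{k\ell}(X)=\alpha_i\,
\frac{\1\{P_k\in\Gamma_{\hM},\ \tP_\ell\in A\}}
{(N(A)+1)\,(\tN(\Gamma_{\hM})+1)} .
\]
The indicators sum to $V(\Gamma_{\hM})\,\tN(A)$. Hence
\begin{equation}\label{eq:a}
\frac{V(\Gamma_{\hM})}{R(\hM)\vee1}\le\sum_{k,\ell}a_{k\ell}(X),
\end{equation}
by \eqref{eq:accept} if $\Gamma_{\hM}\neq\emptyset$, and trivially otherwise.

\medskip
\noindent\emph{(b) Pairs after the swap.} Write
\[
C(M)=\bigl(N(A),\ \tN(A),\ \tN(\Gamma_M),\ R(M)\bigr),
\qquad d=(1,-1,1,-1).
\]
The \emph{shifted rule} is \eqref{eq:accept} with the four entries of $C(M)$
replaced by those of $C(M)-d$ wherever they occur; in particular, $R(M)$
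becomes $R(M)+1$ for every $j$. Let $M^*\ge0$ be the largest index that
satisfies it. This index does not depend on $k$ or $\ell$. Put
\[
b_{k\ell}(X)=\alpha_i\,
\frac{\1\{P_k\in A,\ \tP_\ell\in\Gamma_{M^*}\}}{N(A)\,\tN(\Gamma_{M^*})} .
\]
These indicators sum to $V(A)\,\tN(\Gamma_{M^*})$, and $V(A)\le N(A)$. Hence
\begin{equation}\label{eq:b}
\sum_{k,\ell}b_{k\ell}(X)\le\alpha_i .
\end{equation}

\medskip
\noindent\emph{(c) The swap.} Fix $k$ and $\ell$, and let $X'$ be $X$ with
$P_k$ and $\tP_\ell$ interchanged. We claim that
\begin{equation}\label{eq:swap}
a_{k\ell}(X)\le b_{k\ell}(X').
\end{equation}
We may assume that $a_{k\ell}(X)>0$. The vectors $X$ and $X'$ have the same
pooled samples. By (P1) they have the same regions and shares, and so also the
same counts at the other sites. Let $M\ge\hM(X)$. By (P2), the swap moves one
real p-value from $\Gamma_M$ to the disjoint set $A$, and one synthetic p-value
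the other way. It therefore adds $d$ to $C(M)$. Thus $X'$ satisfies the shifted
rule at $M$ exactly when $X$ satisfies \eqref{eq:accept} at $M$. This happens
at $M=\hM(X)$ and at no larger index, so $M^*(X')=\hM(X)$. The indicator in
$b_{k\ell}(X')$ is then $1$, and its denominator equals that of
$a_{k\ell}(X)$. This proves \eqref{eq:swap}.

\medskip
\noindent\emph{(d) Summation.} Since $X'$ has the same law as $X$,
\eqref{eq:swap} gives $\E[a_{k\ell}(X)]\le\E[b_{k\ell}(X)]$. Sum over $k$ and
$\ell$, apply \eqref{eq:a} and \eqref{eq:b}, and sum over the sites:
\[
\FDR=\sum_{i=1}^N\E\left[\frac{V^{(i)}(\Gamma^{(i)}_{\hM})}{R(\hM)\vee1}\right]
\le\sum_{i=1}^N\E[\alpha_i]\le\alpha .\tag*{$\blacksquare$}
\]

\end{document}
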